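\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=1.5cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\inlaw}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Which map projection gives the best test of spherical uniformity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
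\maketitle

\begin{abstract}
Every azimuthal map projection of the sphere defines a test of uniformity. We show that the stereographic test competes with all such tests at once, under a mild condition on the map. Any density that some projection detects from $n$ observations is detected, at the same level and power, by the stereographic test from $O(n\sqrt{\log n})$ observations. Conversely, every test that sums a function of the pairwise angles needs at least $(\gamma-o(1))n\sqrt{\log n}$ observations for this task, where $\gamma\approx0.91$ is an explicit Bessel constant. The stereographic test attains this constant as the level tends to zero. Classical Sobolev tests need at least $n^{2-o(1)}$ observations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bX_1,\ldots,\bX_n$ be an independent and identically distributed (iid) sample from an absolutely continuous distribution $Q$ on the sphere $\Sp$, and let $\nu$ be the uniform distribution. Many tests of $\Hcal_0:Q=\nu$ reject for large values of
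\begin{align}
    U_n(h):=\sum_{1\leq i<j\leq n}h(\theta_{ij}),\quad \theta_{ij}:=\cos^{-1}(\bX_i'\bX_j),\label{eq:U}
\end{align}
for a measurable \emph{kernel} $h:(0,\pi)\to\mathbb{R}$. The Sobolev tests of \cite{Beran1968} and \cite{Gine1975} have this form. So does the stereographic test of \cite{FG2024}, whose kernel $\psi(\theta):=\cot(\theta/2)$ is the length of the stereographic projection of one observation from another. On $\Sp$ this kernel has infinite null variance, which led those authors to truncate its Legendre expansion in their asymptotic analysis.

The effect of the kernel on power has been studied in two main ways. One fixes the kernel and finds its power against a parametric family of local alternatives \citep{GPV2021}. The other uses the data to select or combine kernels \citep{Jupp2008,Fay2013,FG2023}. In minimax terms, the usual fixed kernels are suboptimal \citep{BLY2021}, while maximizing over a tuning parameter adapts to unknown smoothness at an iterated logarithmic cost \citep{Spokoiny1996,LiYuan2019,Schrab2023,Hagrass2026}. Those minimax results concern worst-case separation rates over smoothness classes. We know of no result that identifies the best single kernel when tests are compared by their actual power at each individual alternative.

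We ask whether the stereographic projection has any statistical advantage over other map projections, and find that it is asymptotically the best single choice. Section \ref{sec:motiv} makes the question precise. Section \ref{sec:energy} shows that one quantity, the stereographic energy, bounds the power of the stereographic test from below and that of its competitors from above. Section \ref{sec:opt} gives the optimality theorems and their sharp constant, and Section \ref{sec:other} shows how far other kernels fall short. All proofs are in the Appendix.

\section{Motivation}
\label{sec:motiv}

An azimuthal projection with pole $\by$ keeps the azimuth of a point at angle $\theta$ from $\by$, and places it at a distance $h(\theta)$ from the center of the map, which represents $-\by$. The map has no folds when $h$ is nonincreasing. Using each observation as the pole and adding the projected lengths gives a multiple of \eqref{eq:U}. We therefore consider the class
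\begin{align*}
    \Mcal:=\{h:(0,\pi)\to[0,\infty)\text{ nonincreasing}:\ h(\pi/4)\geq2h(3\pi/4)\}.
\end{align*}
The inequality rules out maps that squeeze most of the sphere into a thin ring. Its particular numbers are immaterial.

The class $\Mcal$ contains $\psi$, the equal-area projection $2\cos(\theta/2)$, and the equidistant projection $\pi-\theta$, which gives the spherical version of the test of \cite{Ajne1968}. Up to additive constants, it contains the kernels of the Rayleigh test and of \cite{Bakshaev2010}, and the softmax and Poisson kernels of \cite{FG2023} at every concentration. It also contains the indicators $\chi_u:=1_{(0,u]}$, $u<3\pi/4$, and so it covers counts of close pairs and the test based on the smallest angle.

Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. Let $z_\alpha$ be the upper-$\alpha$ quantile of the standard normal distribution function $\Phi$. Each test uses its exact critical value, so its power is
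\begin{align*}
    \pow_n(h,Q):=\Prob_Q[U_n(h)>c_n(h)],\quad c_n(h):=\min\{c:\Prob_\nu[U_n(h)>c]\leq\alpha\}.
\end{align*}
The alternatives that some projection detects from $n$ observations form the set
\begin{align*}
    \Acal_n:=\{Q\ll\nu:\ \pow_n(h,Q)\geq\beta\text{ for some }h\in\Mcal\}.
\end{align*}
Here $h$ may depend on both $Q$ and $n$, and the density of $Q$ need not be smooth, bounded, or square-integrable. We define the \emph{matching sample size} of an arbitrary kernel $h$ as
\begin{align*}
    N_n(h):=\inf\{N\geq n:\ \pow_N(h,Q)\geq\beta\text{ for all }Q\in\Acal_n\}.
\end{align*}
Thus $N_n(h)/n$ is the price of committing to $h$ instead of choosing the projection with knowledge of the alternative. Minimizing it is in the spirit of the maximin efficiency criterion of \cite{Gastwirth1966} for rank tests.

\section{Power and stereographic energy}
\label{sec:energy}

Let $P_k$ be the Legendre polynomial of degree $k$, $d_k:=2k+1$, and $\hat h_k:=\E_\nu[h(\theta_{12})P_k(\cos\theta_{12})]$. By Proposition 1 in \cite{FG2024}, the kernel $\psi_a(\theta):=\cot(\theta/2)+a\tan(\theta/2)$, $a\in[-1,1]$, has coefficients $(1+(-1)^ka)w_k$, where
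\begin{align*}
    w_{2j}=\frac{\Gamma(j+1/2)^2}{2\Gamma(j+1)^2},\quad w_{2j+1}=\frac{2j+1}{2j+2}\,w_{2j}.
\end{align*}
Stirling's series gives $2w_{2j}=(j+1/4)^{-1}(1+O(j^{-2}))$, and hence
\begin{align}
    w_k=2/d_k+O(k^{-3}).\label{eq:w}
\end{align}

For $f=\rd Q/\rd\nu$, let $f_k(\bx):=d_k\int P_k(\bx'\by)\,\rd Q(\by)$ be its harmonic component of degree $k$, and let $e_k:=\int f_k^2\,\rd\nu\in[0,d_k]$. The \emph{stereographic energy} of $Q$ at resolution $r\geq0$ is
\begin{align*}
    D_r(Q):=\sum_{k=1}^\infty w_k\,\mathrm{e}^{-(k+1/2)r}e_k.
\end{align*}
It is nonincreasing in $r$, and finite for $r>0$. The first result says that energy of order $\sqrt{\log n}/n$ suffices for the untruncated stereographic test to reject.

\begin{proposition}\label{prp:suff}
There is an absolute constant $C_0>0$ with the following property. If $r=n^{-1}(\log n)^{-1/3}$ and
\begin{align*}
    \liminf_{n\to\infty}\frac{nD_r(Q_n)}{\sqrt{\log n}}>2|z_\alpha|+\frac{C_0}{\sqrt{1-\beta}},
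\end{align*}
then $\pow_n(\psi,Q_n)\geq\beta$ for all large $n$.
\end{proposition}

The second result says that energy of order $1/n$ is necessary for \emph{any} projection to have power $\beta$. It involves the constant
\begin{align}
    \gamma:=\sup_G\int_0^\infty G(t)J_0(t)\,t\,\rd t,\label{eq:gamma}
\end{align}
where $J_0$ is the Bessel function and $G$ ranges over the bounded, compactly supported, nonincreasing functions with $\int_0^\infty G(t)^2t\,\rd t=1$. Equivalently, $\gamma$ is the $L^2(0,\infty)$ norm of the derivative of the least concave majorant of $u\mapsto\sqrt{2u}J_1(\sqrt{2u})$. Numerically $\gamma\approx0.91$; the proofs use only \eqref{eq:gamma}.

\begin{proposition}\label{prp:nec}
Let $r=n^{-1}(\log n)^{-4/5}$ and $\xi(\alpha,\beta):=\liminf_{n\to\infty}\inf_{Q\in\Acal_n}nD_r(Q)$. Then $\xi(\alpha,\beta)>0$ and, for each $\beta$,
\begin{align*}
    \liminf_{\alpha\to0}\frac{\xi(\alpha,\beta)}{z_\alpha}\geq\frac2\gamma.
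\end{align*}
\end{proposition}

The reason is that the largest $k$th coefficient of a unit-variance kernel in $\Mcal$ is asymptotic to $\gamma/(\sqrt2k)$. By \eqref{eq:w}, the stereographic weights trace this envelope. A comparison of means and variances is not enough, however. Kernels in $\Mcal$ may have no moments, and their null limits may mix Gaussian, chi-squared, and Poisson components.

\section{Optimality}
\label{sec:opt}

The two propositions show that the stereographic test matches every projection.

\begin{theorem}\label{thm:upper}
For $0<\alpha<\beta<1$ there is a finite $b(\alpha,\beta)$ such that, for every $b>b(\alpha,\beta)$ and all large $n$, the stereographic test with $\lceil bn\sqrt{\log n}\,\rceil$ observations has power at least $\beta$ against every $Q\in\Acal_n$. Moreover, $\limsup_{\alpha\to0}b(\alpha,\beta)\leq\gamma$ for each $\beta$.
\end{theorem}

No kernel can improve on $\gamma$. The next result assumes no monotonicity, positive definiteness, or integrability, and it allows the kernel to change with $n$.

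\begin{theorem}\label{thm:lower}
For $0<\alpha<\beta<1$, with the infimum taken over all measurable kernels,
\begin{align*}
    \liminf_{n\to\infty}\frac{\inf_hN_n(h)}{n\sqrt{\log n}}\geq\gamma.
\end{align*}
\end{theorem}

Hence the stereographic test is optimal up to a constant factor at every level, and
\begin{align}
    \lim_{\alpha\to0}\limsup_{n\to\infty}\frac{N_n(\psi)}{\inf_hN_n(h)}=1.\label{eq:eff}
\end{align}
Letting $\alpha\to0$ after $n\to\infty$ is the usual way of comparing tests whose null limits have different shapes \citep{Wieand1976}. We do not know whether the inner limit in \eqref{eq:eff} equals one at a fixed level. Theorem \ref{thm:lower} concerns tests based on one statistic \eqref{eq:U}, and does not cover tests that select or combine kernels using the data.

\section{Comparison with other kernels}
\label{sec:other}

The alternatives used to prove Theorem \ref{thm:lower} also measure the loss of particular kernels.

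\begin{proposition}\label{prp:other}
Let $0<\alpha<\beta<1$.
\begin{itemize}
    \item[(i)] For $a\in[-1,1]$, $\liminf_{n\to\infty}N_n(\psi_a)/(n\sqrt{\log n})\geq\gamma\sqrt{1+a^2}/(1-|a|)$.
    \item[(ii)] If $h$ is a fixed kernel with finite null variance, then $N_n(h)/(n\sqrt{\log n})\to\infty$.
    \item[(iii)] If, in addition, $\sum_kd_k|\hat h_k|<\infty$, then $N_n(h)\geq n^{2-\eta}$ for every $\eta>0$ and all large $n$.
\end{itemize}
\end{proposition}

By (\textit{i}), the pure projection $a=0$ is the only member of the family of \cite{FG2024} that satisfies \eqref{eq:eff}. By (\textit{ii}), infinite variance is unavoidable for a fixed kernel that attains the optimal order. Part (\textit{iii}) covers all Sobolev tests satisfying the summability condition of \cite{Gine1975}, and in particular every fixed truncation of the stereographic statistic.

\appendix

\section{Auxiliary lemmas}

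Throughout, $C$ is an absolute constant that may change between lines, and ``whp'' means with probability tending to one. We write $m_n:=\binom n2$, $\|h\|^2:=\E_\nu[h(\theta_{12})^2]$, and $\sigma(h)^2:=\sum_{k\geq1}d_k\hat h_k^2$. The null standard deviation of $U_n(h)$ is $s_n(h):=\sqrt{m_n}\,\sigma(h)$. We write $U_n(h;\bX)$ when the sample must be specified.

If $\sum_kd_k|\hat h_k|<\infty$, or if $h$ and $f$ are square-integrable, the Funk--Hecke formula gives
\begin{align}
    \E_Q[h(\theta_{12})]=\hat h_0+\sum_{k\geq1}\hat h_ke_k,\quad
    \E_Q[h(\theta_{12})\,|\,\bX_1]=\hat h_0+v(\bX_1),\quad v:=\sum_{k\geq1}\hat h_kf_k.\label{eq:mean}
\end{align}
For a symmetric function $F_{ij}=F(Z_i,Z_j)$ of iid variables, we use the standard bound
\begin{align}
    \Var\Big[\sum_{i<j}F_{ij}\Big]\leq n^2\,\E[F_{12}^2]+n^3\,\Var\big[\E[F_{12}\,|\,Z_1]\big].\label{eq:var}
\end{align}

\begin{lemma}\label{lem:mono}
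Let $h\geq0$ be bounded and nonincreasing, and let $k\geq1$.
\begin{itemize}
    \item[(a)] $|\hat h_k|\leq\hat h_1$, and $\sum_{j\geq1}d_j\hat h_j^p\geq0$ for every integer $p\geq2$.
    \item[(b)] $|\hat h_k|\leq C\min\{\|h\|k^{-1},\,(\|h\|\|h\|_\infty)^{1/2}k^{-3/2}\}$.
    \item[(c)] $0<\gamma<\infty$ and $k\hat h_k\leq\gamma\sigma(h)/\sqrt2+\varepsilon_k\|h\|$, where $\varepsilon_k\to0$ does not depend on $h$.
    \item[(d)] If $h\in\Mcal$, then $\|h\|\leq C\sigma(h)$.
\end{itemize}
\end{lemma}

\begin{proof}
Almost everywhere, $h=\int\chi_u\,\rd\mu(u)$ for a finite measure $\mu$ on $(0,\pi]$. Legendre's equation and the bound $|P_k'(\cos u)|\leq Ck^{1/2}(\sin u)^{-3/2}$ \citep[Theorem 7.32.2]{Szego1975} give
\begin{align}
    \hat\chi_{u,k}=\frac{\sin^2(u)P_k'(\cos u)}{2k(k+1)},\quad|\hat\chi_{u,k}|\leq Cu^{1/2}k^{-3/2}.\label{eq:cap}
\end{align}
The first claim of (a) follows from $|P_k'|\leq k(k+1)/2$.

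For the second claim, let $F$ be a nonincreasing function of the distance to a fixed point, and let $\bx$ be closer to that point than $\by$. Let $\bar\omega$ be the image of $\omega$ under the reflection that swaps $\bx$ and $\by$. Then
\begin{align*}
    (h*F)(\bx)-(h*F)(\by)=\int_{\{\omega'\bx>\omega'\by\}}\big[h(\cos^{-1}\omega'\bx)-h(\cos^{-1}\omega'\by)\big]\big[F(\omega)-F(\bar\omega)\big]\,\rd\nu(\omega)\geq0.
\end{align*}
So the $p$-fold convolution of $h$ is nonincreasing. Its value at $0$, which is $\sum_{j\geq0}d_j\hat h_j^p$, is therefore at least its mean $\hat h_0^p$.

By \eqref{eq:cap}, $|\hat h_k|\leq Ck^{-3/2}\int_0^\pi h(\theta)\theta^{-1/2}\,\rd\theta$. Monotonicity gives $h(\theta)\leq\min\{\|h\|_\infty,\pi\|h\|/\theta\}$, and the second bound in (b) follows. For $1\leq A\leq k$, split $h=h'+h''$ with $h':=h\wedge h(A/k)$. The bound just proved gives $|\hat h'_k|\leq C\|h\|/(k\sqrt A)$. Since $h''$ vanishes beyond $A/k$, the Cauchy--Schwarz inequality gives $|\hat h''_k|\leq\hat h''_0\leq A\|h''\|/k$. Taking $A=1$ completes (b).

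By the Mehler--Heine formula \citep[Theorem 8.1.1]{Szego1975}, $P_k(\cos(t/k))\to J_0(t)$ uniformly on $[0,A]$. Hence, uniformly over $G$ as in \eqref{eq:gamma} with support in $[0,A]$, the kernel $g(\theta):=G(k\theta)$ satisfies
\begin{align}
    2k^2\hat g_k=\int_0^\infty G(t)J_0(t)\,t\,\rd t+o(1),\quad\sigma(g)\sim\|g\|\sim\frac1{\sqrt2k},\quad k\to\infty.\label{eq:MH}
\end{align}
With (b), this shows $\gamma<\infty$, while $\gamma>0$ because $J_0(0)=1$. Applying \eqref{eq:MH} to a multiple of $h''$ gives $k\hat h''_k\leq(\gamma/\sqrt2+o(1))\sigma(h'')$. Also $\sigma(h'')\leq\sigma(h)$, because $h''$ is a $1$-Lipschitz function of $h$. Letting $k\to\infty$ and then $A\to\infty$ proves (c).

Finally, Chebyshev's inequality gives $h(\pi/4)-\hat h_0\leq C\sigma(h)$ and $\hat h_0-h(3\pi/4)\leq C\sigma(h)$. For $h\in\Mcal$ it follows that $h(3\pi/4)\leq h(\pi/4)-h(3\pi/4)\leq C\sigma(h)$. Thus $\hat h_0\leq C\sigma(h)$, which proves (d).
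\end{proof}

\begin{lemma}\label{lem:energy}
Let $0\leq r\leq1/2$, $D:=D_r(Q)$, and $S(K):=\sum_{1\leq k\leq K}e_k$ for $K\geq1$.
\begin{itemize}
    \item[(a)] $S(K)\leq CKD$ if $Kr\leq1$, and $S(K)\leq CK^2r(r+D)$ if $Kr>1$.
    \item[(b)] $\Prob_Q[\theta_{12}\leq u]\leq Cu(u+D)$ for $u\geq r$.
    \item[(c)] The function $v$ in \eqref{eq:mean} satisfies
    \begin{align*}
        \|v\|_{L^2(Q)}\leq C\sum_{K=1,2,4,\ldots}\ \max_{K\leq k<2K}|\hat h_k|\,\big\{S(4K)^{1/2}+K^{1/2}S(4K)^{3/4}\big\}.
    \end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
The first bound in (a) follows from \eqref{eq:w}. For $0<u\leq1$, the rescaled Poisson kernel
\begin{align*}
    q_u(\theta):=u^2\sum_{k\geq0}d_k\mathrm{e}^{-ku}P_k(\cos\theta)=\frac{u^2(1-\mathrm{e}^{-2u})}{(1-2\mathrm{e}^{-u}\cos\theta+\mathrm{e}^{-2u})^{3/2}}
\end{align*}
is within constant factors of $(u/(u+\theta))^3$, which increases with $u$. For $u\geq2r$ we have $u\mathrm{e}^{-ku}\leq C\mathrm{e}^{-kr}/k$, so \eqref{eq:mean} gives $\E_Q[q_u]\leq Cu(u+D)$. This proves (b). It also completes (a), since $S(K)\leq CK^2\E_Q[q_{1/K}]\leq CK^2\E_Q[q_{2r}]$ when $Kr>1$.

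For (c), let $v_K:=\sum_{K\leq k<2K}\hat h_kf_k$. As $v_K^2$ has degree at most $4K$ and $\|f_k\|_\infty^2\leq d_ke_k$,
\begin{align*}
    \int v_K^2\,\rd Q=\int v_K^2\sum_{k\leq4K}f_k\,\rd\nu\leq\big\{1+CKS(4K)^{1/2}\big\}\,S(4K)\max_{K\leq k<2K}\hat h_k^2.
\end{align*}
Now sum the square roots over $K$.
\end{proof}

The next lemma describes the null limits we need. Its Gaussian, Poisson, and chi-squared cases are classical, and the counting of multigraphs in its proof follows \cite{JJ1986}.

\begin{lemma}\label{lem:null}
Let $g_n$ be kernels with $\sup_n(\|g_n\|_\infty+n\|g_n\|)<\infty$. Pass to a subsequence along which $n\hat g_{n,k}\to\lambda_k$ for each $k\geq0$, and the measures $m_ny^2\,\Prob_\nu[g_n(\theta_{12})\in\rd y]$ converge weakly to a measure $\Omega$. Put $\tau^2:=\Omega(\{0\})-\frac12\sum_{k\geq0}d_k\lambda_k^2$. Then, for any sets of integers $I_n$ with $\min I_n\to\infty$ and $\max I_n=o(n)$,
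\begin{align}
    \tau^2\geq\limsup_{n\to\infty}m_n\sum_{k\in I_n}d_k\hat g_{n,k}^2\geq0.\label{eq:tau}
\end{align}
Under $\Hcal_0$, with convergence of all moments,
\begin{align*}
    U_n(g_n)-m_n\hat g_{n,0}\inlaw W:=\tau Z+\frac12\sum_{k\geq1}\lambda_k(Y_k-d_k)+\Pi.
\end{align*}
Here $Z\sim\mathcal{N}(0,1)$, $Y_k\sim\chi^2_{d_k}$, and $\Pi$ are independent, and $\Pi$ is the compensated sum of a Poisson process of jumps with intensity $y^{-2}\Omega(\rd y)$ on $y\neq0$.
\end{lemma}

\begin{proof}
For $\delta>0$, the kernel $g_n1_{\{|g_n|>\delta\}}$ has $L^1$ norm $O(n^{-2})$, so its coefficients are $O(n^{-2})$ uniformly in $k$. Bessel's inequality for $g_n1_{\{|g_n|\leq\delta\}}$ then gives $\limsup_nm_n\sum_{k\leq K_n}d_k\hat g_{n,k}^2\leq\Omega([-\delta,\delta])$ whenever $K_n=o(n)$. Letting $\delta\to0$ yields \eqref{eq:tau}.

Put $\bar g:=g_n-\hat g_{n,0}$ and expand $\E_\nu[U_n(\bar g)^p]$ over $p$-tuples of pairs. Each tuple is a multigraph. By rotation invariance, its expectation factorizes over its blocks (maximal connected subgraphs without a cut vertex). A block that is a single edge has expectation zero. A $j$-fold edge has expectation $\E_\nu[\bar g^j]=O(n^{-2})$. A simple cycle of length $j\geq3$ has expectation $\sum_{k\geq1}d_k\hat g_{n,k}^j=O(n^{-j})$.

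Any other block, say with $j$ vertices, has expectation $O(n^{-j-1})$. To see this, start from a shortest cycle, counting a double edge as a cycle. It misses some vertex, since otherwise an additional edge would produce a shorter cycle. Cover the remaining vertices by successively adding paths that have new interior vertices and two distinct old endpoints. Bound all unused edges by $\|\bar g\|_\infty$ and integrate out the paths in reverse order. A path with $l\geq1$ interior vertices contributes at most $\||\bar g|^{*(l+1)}\|_\infty\leq\|\bar g\|^{l+1}$. The cycle, of length $j_0$, contributes at most $\|\bar g\|^{j_0}$. At least one path is used, which proves the bound.

There are $O(n^j)$ copies of a multigraph with $j$ vertices. Hence only vertex-disjoint unions of multiple edges and simple cycles contribute in the limit. The limiting moments are thus those with cumulants $\kappa_1=0$, $\kappa_2=\Omega(\mathbb{R})-\lambda_0^2/2$, and
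\begin{align}
    \kappa_j=\int y^{j-2}\,\Omega(\rd y)+\frac{(j-1)!}2\lim_{n\to\infty}\sum_{k\geq1}d_k(n\hat g_{n,k})^j,\quad j\geq3.\label{eq:cum}
\end{align}
The last limit equals $\sum_{k\geq1}d_k\lambda_k^j$, because $\sum_kd_k(n\hat g_{n,k})^2$ is bounded and so $n\hat g_{n,k}=O(k^{-1/2})$ uniformly in $n$. These are the cumulants of $W$, whose moment generating function is finite near zero.
\end{proof}

We now turn a coupling into a bound on power, for arbitrary kernels $h_n$. Ranking the angles by decreasing value of $h_n$, with ties broken by the angle, we can write $h_n=H_n\circ p_n$ almost everywhere, where $H_n$ is nonincreasing and $p_n(\theta_{12})$ is uniform on $(0,1)$ under $\Hcal_0$. For $t\geq0$, let $A_t^+$ and $A_t^-$ count the pairs with $p_n(\theta_{ij})\leq t/m_n$ and with $p_n(\theta_{ij})\geq1-t/m_n$, respectively.

For $L\geq1$, the \emph{$L$-clipped kernel} $g_n$ is $h_n$ clipped to the interval $[H_n(1-L/m_n),H_n(L/m_n)]$. Put $s:=s_n(g_n)$. If $s>0$, then $(g_n-\hat g_{n,0})/s$ is bounded by $L^{-1/2}$. So, along a subsequence, either $s=0$ and we set $\tau:=0$, or Lemma \ref{lem:null} applies to $(g_n-\hat g_{n,0})/s$ and defines $\tau\geq0$.

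\begin{lemma}\label{lem:couple}
In this setting, let $x\geq0$. Suppose that a sample $\bX$ from $Q_n$ and a sample $\bX^\circ$ from $\nu$ are coupled so that, for all $t,\delta>0$, whp
\begin{align}
    A_t^+(\bX)\leq A_t^+(\bX^\circ),\quad A_t^-(\bX)\geq A_t^-(\bX^\circ),\quad U_n(g_n;\bX)\leq U_n(g_n;\bX^\circ)+(x\tau+\delta)s.\label{eq:couple}
\end{align}
Then $\limsup_n\pow_n(h_n,Q_n)\leq\Phi(x-z_\alpha)+CL^{-1/2}$ along the subsequence.
\end{lemma}

\begin{proof}
Subtract a constant from $h_n$ so that $\hat g_{n,0}=0$. Fix an integer $R$ and put $t_j:=jL/R$. For $1\leq j\leq R$, define
\begin{align*}
    y_j^+:=H_n(t_j/m_n)\geq0,\quad y_j^-:=H_n(1-t_j/m_n)\leq0,\quad M_j^\pm:=A^\pm_{t_j}(\bX^\circ)-A^\pm_{t_{j-1}}(\bX^\circ).
\end{align*}
Let $\tilde g$ equal zero on the $2R$ bins counted by the $M_j^\pm$, and equal $g_n$ elsewhere. Put $V:=U_n(\tilde g;\bX^\circ)$. Where $p_n>t_1/m_n$,
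\begin{align*}
    h_n\leq g_n+\sum_{j=2}^R(y^+_{j-1}-y^+_j)1_{\{p_n\leq t_j/m_n\}}-\sum_{j=2}^R(y^-_j-y^-_{j-1})1_{\{p_n\geq1-t_{j-1}/m_n\}},
\end{align*}
and the differences in parentheses are nonnegative. The event $M_1^+=M_1^-=0$ has probability at least $1-2L/R$. On it, by monotonicity of $H_n$ and \eqref{eq:couple}, whp
\begin{align*}
    U_n(h_n;\bX^\circ)&\geq V+\sum_{j=2}^R(y_j^+M_j^++y^-_{j-1}M_j^-),\\
    U_n(h_n;\bX)&\leq V+\sum_{j=2}^R(y^+_{j-1}M_j^++y_j^-M_j^-)+(x\tau+\delta)s.
\end{align*}

Assume that $s>0$ and, along a further subsequence, that $y_R^\pm/s\to B^\pm$. Apply Lemma \ref{lem:null} to linear combinations of $\tilde g/s$ and the bin indicators. These have disjoint supports, and the indicators have coefficients $O(n^{-2})$. By the Cram\'er--Wold device, the $M_j^\pm$ converge to iid Poisson variables with mean $L/R$, and jointly $(V-\E V)/s$ converges to an independent variable $W'$ of the form in Lemma \ref{lem:null}, with the same $\tau$.

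By Skorokhod's representation, we may replace these variables by their limits. This changes $V$ by $o_{\Prob}(s)$ and whp leaves the integer counts unchanged. After relabeling the iid counts, each of the two sums in the last display is within total variation distance $2L/R$ of $\Sigma:=\sum_{j=1}^R(y_j^+M_j^++y_j^-M_j^-)$. With $W_n:=W'+\Sigma/s$ and $c:=(c_n(h_n)-\E V)/s$, we obtain
\begin{align*}
    \Prob[W_n>c+\delta]&\leq\alpha+4L/R+o(1),\\
    \pow_n(h_n,Q_n)&\leq\Prob[W_n>c-x\tau-2\delta]+4L/R+o(1).
\end{align*}

If $\tau>0$, then $W_n$ is $\tau Z$ plus an independent variable. The Neyman--Pearson lemma for a shift of $Z$ gives $\Prob[W_n>u-y\tau]\leq\Phi(y+\Phi^{-1}(\Prob[W_n>u]))$ for all $u$ and $y\geq0$. The claim follows on letting $\delta\to0$ and $R\to\infty$.

If $\tau=0$, it suffices to show that, for small $\delta$ and large $n$, $W_n$ gives mass at most $CL^{-1/2}$ to every interval of length $3\delta$. Suppose $B^+>0$. Then $\sum_jy_j^+M_j^+/s$ is a sum of a Poisson$(L)$ number of iid terms, each at least $B^+/2$. Given the sequence of terms, at most one value of the Poisson variable puts the sum in a given interval shorter than $B^+/2$, and that value has probability at most $CL^{-1/2}$. The case $B^-<0$ is symmetric. If $B^+=B^-=0$, then $W'$ has variance one and $\Pi=0$. Hence $\lambda_k\neq0$ for some $k\geq1$, and $W'$ has a continuous distribution function.

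If $s=0$, then $V=0$. The same comparison through $\Sigma$ alone gives $\pow_n(h_n,Q_n)\leq\alpha+8L/R+o(1)$, and we let $R\to\infty$.
\end{proof}

The last lemma shows that, for monotone kernels, far upper quantiles are at least Gaussian to first order, and are much larger if there is a sizable jump or chi-squared term.

\begin{lemma}\label{lem:tail}
Let $z$ exceed a suitable absolute constant. In Lemma \ref{lem:null}, suppose that $g_n\geq0$ is nonincreasing and constant on $(0,z^{-2}/n]$, that $s_n(g_n)=1$, and that $\|g_n\|_\infty\to B$. If $\Prob[W>c]\leq\mathrm{e}^{-z^2/2}$, then
\begin{align*}
    c\geq B(z-1)-2,\quad c\geq\lambda_1(z^2/4-1)-2,\quad c\geq z-7\sqrt{(1+B)z}.
\end{align*}
\end{lemma}

\begin{proof}
We have $\Var[W]=1$. A centered variable with variance at most one exceeds $-2$ with probability at least $3/4$. In particular, $c\geq-2$.

If $B>0$, jumps of size $B$ have intensity at least $p:=z^{-4}/8$. So $W$ is $B(M-p)$ plus an independent centered variable, where $M$ is Poisson$(p)$. Since $\Prob[M\geq z]\geq\mathrm{e}^{-Cz\log z}$, the first bound follows. Next, $Y_1$ has three degrees of freedom, so $W$ is $\lambda_1(E-1)$ plus an independent centered variable, where $E$ is standard exponential. This gives the second bound and, if $\lambda_1>0$,
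\begin{align}
    \Prob[W>u+y]\geq\mathrm{e}^{-y/\lambda_1}\,\Prob[W>u],\quad u\in\mathbb{R},\ y\geq0.\label{eq:memory}
\end{align}

By Lemma \ref{lem:mono}(a), $|\lambda_k|\leq\lambda_1$ for $k\geq1$ and all cumulants in \eqref{eq:cum} are nonnegative. Hence $\Lambda(t):=\log\E[\mathrm{e}^{tW}]$ satisfies $\Lambda(t)\geq t^2/2$ and $\Lambda'(t)\geq t$ for $0\leq t<1/\lambda_1$, where $1/0:=\infty$. Explicitly,
\begin{align*}
    \Lambda'(t)=\tau^2t+\frac12\sum_{k\geq1}\frac{d_k\lambda_k^2t}{1-t\lambda_k}+\int_{(0,B]}\frac{\mathrm{e}^{ty}-1}y\,\Omega(\rd y),
\end{align*}
with nonnegative terms. Given $x\geq4$, let $t$ be the largest number in $[0,(1-x^{-1/2})/\lambda_1]$ with $\mu:=\Lambda'(t)\leq x$. Then $t\leq x$. Since $(1-t\lambda_k)^{-2}\leq x$ and $\mathrm{e}^{ty}\leq1+B(\mathrm{e}^{ty}-1)/y$ on $(0,B]$, we get $\Lambda''(t)\leq(1+B)x=:\varsigma^2$. Chebyshev's inequality under the exponentially tilted law gives
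\begin{align*}
    \Prob[W>\mu-2\varsigma]\geq\tfrac34\exp\{\Lambda(t)-t\mu-2t\varsigma\}.
\end{align*}
If $\mu<x$, then $t\lambda_1=1-x^{-1/2}$, and we apply \eqref{eq:memory} with $y=x-\mu$, for which $y/\lambda_1\leq ty+2x^{3/2}$. In either case, as $\Lambda(t)-tx\geq-x^2/2$,
\begin{align*}
    \Prob[W>x-2\varsigma]\geq\tfrac34\exp\{-x^2/2-4x\varsigma\}\geq\tfrac34\exp\{-(x+4\varsigma)^2/2\}.
\end{align*}
For $x=z-5\sqrt{(1+B)z}$ this exceeds $\mathrm{e}^{-z^2/2}$, which proves the third bound. If this $x$ is less than $4$, the third bound already follows from $c\geq-2$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prp:suff}]
Let $T:=(2/n)(U_n(\psi)-m_nw_0)$. We first locate its critical value. Put $u:=n^{-1}(\log n)^{-1/4}$ and $g:=\psi\wedge\psi(u)$. Then $\E_\nu[\psi-g]=O(u)$, $\sigma(g)^2\sim2\log n$, and $\|g\|_\infty=o(s_n(g))$. Also $|\hat g_k|\leq w_0$. Lemma \ref{lem:null}, applied to $g/s_n(g)$, has $\tau=1$ and no other component. Thus $T/(2\sqrt{\log n})\inlaw\mathcal{N}(0,1)$ under $\Hcal_0$, and the critical value of $T$ is $(2z_\alpha+o(1))\sqrt{\log n}$.

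Since $\psi(\theta)=1/\sin(\theta/2)-\tan(\theta/4)$, the generating function of the $P_k$ gives the minorant
\begin{align*}
    \phi(\theta):=\frac1{\sqrt{\sin^2(\theta/2)+\sinh^2(r/2)}}-\tan(\theta/4)=2\sum_{k\geq0}\mathrm{e}^{-(k+1/2)r}P_k(\cos\theta)-\tan(\theta/4)\leq\psi(\theta).
\end{align*}
The coefficients of $\tan(\theta/4)$ are $2/d_k-w_k$. So \eqref{eq:w} gives
\begin{align*}
    \hat\phi_k=w_k\mathrm{e}^{-(k+1/2)r}+O\big(d_k^{-3}\min\{1,d_kr\}\big).
\end{align*}
Write $D:=D_r(Q_n)$ and $\mu:=nD$. By assumption, $\mu\geq C_0\sqrt{\log n}$ for large $n$. Hence $r=o(D)$ and $D/r=\mu(\log n)^{1/3}=o(\mu^2)$.

In \eqref{eq:mean}, the error terms with $k\leq1/r$ contribute $O(r+rD)$. Those with $k>1/r$ contribute $O(r)$, because $e_k\leq d_k$. So the variable $T':=(2/n)(U_n(\phi)-m_nw_0)\leq T$ has mean $(1+o(1))\mu$ under $Q_n$.

As $|\phi(\theta)|\leq C/(r+\theta)$, Lemma \ref{lem:energy}(b) gives $\E_{Q_n}[\phi^2]\leq C(\log n+D/r)$. Lemma \ref{lem:energy}(a) gives $S(4K)\leq CKD(1+Kr)$, and $|\hat\phi_k|\leq C(\mathrm{e}^{-kr}/k+k^{-3})$. So Lemma \ref{lem:energy}(c) gives $\|v\|^2_{L^2(Q_n)}\leq CD(1+\sqrt{D/r})$. By \eqref{eq:var},
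\begin{align*}
    \Var[T']\leq C\big\{\log n+D/r+\mu(1+\sqrt{D/r})\big\}\leq C\log n+o(\mu^2).
\end{align*}
Chebyshev's inequality for $T'$ completes the proof, for $C_0$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:nec}]
Write $\ell:=\log n$ and $\xi:=\xi(\alpha,\beta)$, which we may assume finite. Along a subsequence, take $Q_n$ and $h_n\in\Mcal$ such that $\pow_n(h_n,Q_n)\geq\beta$ and $nD\to\xi$, where $D:=D_r(Q_n)$. We pass to further subsequences as needed.

\emph{Step 1: smoothing.} Let $\rho:=n^{-1}\ell^{-2/3}$. Given a sample $\bX$ from $Q_n$, draw each $\bX_i^*$ independently and uniformly from the cap of radius $\rho$ about $\bX_i$. Its distribution $Q^*$ has a bounded density $f^*$, and $e_k^*\leq e_k$. By Lemma \ref{lem:energy}(b),
\begin{align*}
    \sum_{k\geq0}e_k^*=\int f^{*2}\,\rd\nu\leq C\rho^{-2}\,\Prob_{Q_n}[\theta_{12}\leq2\rho]=O(\ell^{2/3}).
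\end{align*}
Split the series $D^*:=D_0(Q^*)$ at $K=n\ell^{3/4}$. As $Kr\to0$, we get $D^*\leq(1+o(1))D+O(\ell^{2/3}/K)$. Thus $nD^*\leq\xi+o(1)$.

Fix $\epsilon>0$, and let $g=g_n\in\Mcal$ be any nonzero kernels that are constant on $(0,\epsilon/n]$. Put $\sigma:=\sigma(g)$ and $s:=s_n(g)$. By Lemma \ref{lem:mono}(d), $\|g\|\leq C\sigma$, and we may assume that $\|g\|_\infty/s\to B\leq C/\epsilon$. Extend $g$ by $\|g\|_\infty$ on $(-\infty,0]$ and by zero on $[\pi,\infty)$, and let $g^{(u)}(\theta):=g(\theta-u)$.

Both $g$ and $g^2$ are mixtures of indicators $\chi_t$ with $t\geq\epsilon/n$. Changing the radius of such a cap by $u$ multiplies its area by $1+O(u/t)$. Hence, for $0<u=o(1/n)$,
\begin{align}
    \|g^{(u)}-g^{(-u)}\|^2\leq\|g^{(u)}\|^2-\|g^{(-u)}\|^2=o(\sigma^2),\quad
    \E_\nu[g^{(u)}-g]\leq Cu\int_0^\pi g(\theta)\,\rd\theta=O(u\sqrt\ell\,\sigma).\label{eq:shift}
\end{align}
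The last estimate uses the Cauchy--Schwarz inequality on $[\epsilon/n,\pi/2]$ and monotonicity elsewhere.

Set $g^*:=g^{(2\rho)}$. Then $\|g^*-g\|=o(\sigma)$, $m_n(\hat g^*_0-\hat g_0)=o(s)$, and $U_n(g;\bX)\leq U_n(g^*;\bX^*)$. Define $Z^*:=(U_n(g^*;\bX^*)-m_n\hat g_0)/s$. By \eqref{eq:mean} and Lemma \ref{lem:mono}(b), applied to $g^*$ and to $g^{*2}$,
\begin{align}
    \E[Z^*]&\leq\frac\xi{\sqrt2}\sup_{k\geq1}\frac{\hat g_k^*}{w_k\sigma}+o(1)\leq C\xi+o(1),\label{eq:EZ}\\
    \big|\E_{Q^*}[g^{*2}]-\|g^*\|^2\big|&\leq C\|g\|_\infty\sigma D^*\leq(CB\xi+o(1))\sigma^2.\label{eq:second}
\end{align}
With $M:=\|g\|_\infty/\sigma$, the same lemma gives $|\hat g^*_k|\leq C\sigma k^{-1}\min\{1,\sqrt{M/k}\}$. So Lemma \ref{lem:energy}, for $Q^*$ and resolution zero, shows that the function $v$ attached to $g^*$ and $Q^*$ satisfies
\begin{align}
    n\|v\|^2_{L^2(Q^*)}\leq C\sigma^2nD^*\big(1+\sqrt{MD^*}\big)\leq\big\{C\xi(1+\sqrt{B\xi})+o(1)\big\}\sigma^2.\label{eq:linear}
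\end{align}

\emph{Step 2: $\xi>0$.} Suppose that $\xi=0$. Choose $u\geq\rho$ with $nu\to0$ and $D^*/u\to0$. Move each $\bX_i^*$ once more, uniformly in a cap of radius $u$. By \eqref{eq:cap}, this multiplies $e_k^*$ by at most $\min\{1,C(ku)^{-3}\}\leq C/(ku)$. The squared $L^2$ distance from the resulting density to $1$ is therefore at most $CD^*/u\to0$. By maximal coupling, there are iid triples $(\bX_i,\bX_i^*,\bX_i^\circ)$ such that $\bX_i^\circ\sim\nu$ and $\bX_i^\circ$ is within angle $u$ of $\bX_i^*$, except with probability $\delta_n\to0$.

Let $\mathcal{G}$ be the event that neither $i=1$ nor $i=2$ is exceptional, and let $g$ be as in Step 1. On $\mathcal{G}$, both $g^*(\theta^*_{12})$ and $g(\theta^\circ_{12})$ lie between $g^{(-4u)}(\theta^\circ_{12})$ and $g^{(4u)}(\theta^\circ_{12})$. Since $\theta^\circ_{12}$ is independent of each single triple, $\E[g(\theta^\circ_{12})^21_{\mathcal{G}^c}]\leq2\delta_n\|g\|^2$. With \eqref{eq:shift}, this gives
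\begin{align*}
    \E\big[(g^*(\theta^*_{12})1_{\mathcal{G}}-g(\theta^\circ_{12}))^2\big]=o(\sigma^2).
\end{align*}
By \eqref{eq:second}, $\E[g^*(\theta^*_{12})^2]=\|g\|^2+o(\sigma^2)$. Hence $\E[g^*(\theta^*_{12})^21_{\mathcal{G}^c}]=o(\sigma^2)$, and the indicator can be dropped from the display.

Apply \eqref{eq:var} to $F_{12}=g^*(\theta^*_{12})-g(\theta^\circ_{12})$, whose conditional mean given the first triple is $v(\bX_1^*)$ plus a constant. With \eqref{eq:EZ} and \eqref{eq:linear}, we conclude that
\begin{align}
    U_n(g;\bX)\leq U_n(g^*;\bX^*)\leq U_n(g;\bX^\circ)+o_{\Prob}(s_n(g)).\label{eq:blind}
\end{align}

We now verify \eqref{eq:couple} with $x=0$ and $p_n(\theta)=\sin^2(\theta/2)$. The third inequality is \eqref{eq:blind} for the $L$-clipped kernel, and is trivial if that kernel vanishes. The first is \eqref{eq:blind} for the indicator of a cap with radius of order $1/n$, since then $s_n(g)=O(1)$ and the counts are integers. For the second, a pair counted by $A_t^-(\bX^\circ)$ is also counted by $A_t^-(\bX)$, unless it has an exceptional index or its angle is within $4u$ of the cutoff. The expected number of such pairs is $O(\delta_n+nu)\to0$. Lemma \ref{lem:couple} now gives $\beta\leq\alpha+CL^{-1/2}$, which is false for large $L$.

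\emph{Step 3: small levels.} Fix $\beta$ and let $z:=z_\alpha$ be large. We may assume that $\xi\leq2z/\gamma$. Take $\epsilon:=z^{-2}$ and $g:=h_n\wedge h_n(\epsilon/n)$. By Lemma \ref{lem:energy}(b), the probability that some pair of $\bX$ is within angle $\epsilon/n$ is at most $C\epsilon(\epsilon+\xi)+o(1)\leq\beta/2$. Therefore,
\begin{align*}
    \Prob_{Q_n}[U_n(g)>c_n(h_n)]\geq\beta/2,\quad\Prob_\nu[U_n(g)>c_n(h_n)]\leq\alpha\leq\mathrm{e}^{-z^2/2}.
\end{align*}
As $c_n(h_n)\geq0$, the kernel $g$ is nonzero. Let $c\in[-\infty,\infty]$ be the limit of $(c_n(h_n)-m_n\hat g_0)/s$. The second inequality shows that Lemma \ref{lem:tail} applies to $g/s$ and $c$. By \eqref{eq:var}, \eqref{eq:second}, and \eqref{eq:linear}, $\limsup_n\Var[Z^*]\leq C(1+B)z^{3/2}$. The first inequality and Chebyshev's inequality then give
\begin{align}
    c\leq\limsup_{n\to\infty}\E[Z^*]+C\beta^{-1/2}(1+B)^{1/2}z^{3/4}.\label{eq:c}
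\end{align}

From here on, asymptotics refer to $z\to\infty$. By \eqref{eq:EZ}, the first term in \eqref{eq:c} is at most $Cz$. The first bound of Lemma \ref{lem:tail} thus forces $B=O(1)$ and $c=O(z)$. The second bound then gives $\lambda_1=O(1/z)$, and the third gives $c\geq(1-o(1))z$.

Finally, we bound the supremum in \eqref{eq:EZ}. For $k$ below a fixed cutoff, use $\hat g_k^*\leq\hat g_1^*$ and $\lim_n\hat g_1^*/\sigma=\lambda_1/\sqrt2=o(1)$. Above the cutoff, use Lemma \ref{lem:mono}(c) and $kw_k\to1$. As the cutoff is arbitrary,
\begin{align*}
    \limsup_{n\to\infty}\sup_{k\geq1}\frac{\hat g_k^*}{w_k\sigma}\leq\frac\gamma{\sqrt2}+o(1).
\end{align*}
So \eqref{eq:c} yields $(1-o(1))z\leq(\gamma/2+o(1))\xi+O(z^{3/4})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $b(\alpha,\beta):=(2|z_\alpha|+C_0/\sqrt{1-\beta})/\xi(\alpha,\beta)$. By Proposition \ref{prp:nec}, it is finite and its upper limit as $\alpha\to0$ is at most $\gamma$. Let $b>b(\alpha,\beta)$, $N:=\lceil bn\sqrt{\log n}\,\rceil$, and $r:=N^{-1}(\log N)^{-1/3}$. For large $n$, $r\leq n^{-1}(\log n)^{-4/5}$. Hence every sequence $Q_n\in\Acal_n$ satisfies $\liminf_nND_r(Q_n)/\sqrt{\log N}\geq b\,\xi(\alpha,\beta)$, and Proposition \ref{prp:suff} applies with sample size $N$. As the sequence is arbitrary, the conclusion is uniform over $\Acal_n$.
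\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We place one alternative at each frequency and show, by Bessel's inequality, that a single kernel cannot serve them all. A related limitation of power functions appears in \cite{Janssen2000}.

Let $\zeta:=z_\alpha+\Phi^{-1}(\beta)>0$. Fix $\xi>2\zeta/\gamma$ and $0<\eta<1/2$, and let $I_n$ be the set of integers in $[n^\eta,n^{1-\eta}]$. For $k\geq2$ there is a real spherical harmonic $\varphi_k$ of degree $k$ with $\int\varphi_k^2\,\rd\nu=1$ and $\|\varphi_k\|_\infty\leq C\sqrt{\log k}$. Indeed, a uniformly random unit harmonic has sub-Gaussian values, and by Bernstein's inequality its supremum is at most twice its maximum over a net of $O(k^2)$ points \citep[cf.][]{VanderKam1997}. For $k\in I_n$ and large $n$, let $Q_{n,k}$ have density
\begin{align*}
    f:=1+(\xi k/n)^{1/2}\varphi_k.
\end{align*}
Then $\|f-1\|_\infty\leq\delta_n\to0$ uniformly in $k\in I_n$.

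Let $\bX^\circ$ be a uniform sample of size $N\geq n$. Obtain a sample $\bX$ from $Q_{n,k}$ by replacing each point, independently with probability $\delta_n$, by a draw from the density $1+(f-1)/\delta_n\leq2$. For a kernel $g$ with $0<\sigma(g)<\infty$, \eqref{eq:mean} shows that $(U_N(g;\bX)-U_N(g;\bX^\circ))/s_N(g)$ has mean
\begin{align*}
    \Delta_k(g):=\frac{\sqrt{m_N}\,\xi}n\,\frac{k\hat g_k}{\sigma(g)}.
\end{align*}
By \eqref{eq:var}, its variance is at most $C\delta_n+C\Delta_k(g)^2n/(N\xi k)$. Therefore, whenever $\Delta_k(g)$ stays bounded,
\begin{align}
    U_N(g;\bX)=U_N(g;\bX^\circ)+(\Delta_k(g)+o_{\Prob}(1))\,s_N(g).\label{eq:loc}
\end{align}

We first check that the $Q_{n,k}$ belong to $\Acal_n$. Choose $G$ in \eqref{eq:gamma} whose integral $\gamma'$ satisfies $\xi\gamma'>2\zeta$. Take $N=n$, any sequence $k\in I_n$, and $g(\theta):=G(k\theta)$, which is in $\Mcal$ for large $n$. By \eqref{eq:MH}, $\Delta_k(g)\to\xi\gamma'/2$. Also, $\|g\|_\infty/s_n(g)=O(k/n)$ and $n|\hat g_j|/s_n(g)=O(1/k)$ for all $j$. So the standardized null limit in Lemma \ref{lem:null} is $\mathcal{N}(0,1)$. By \eqref{eq:loc}, the power tends to $\Phi(\xi\gamma'/2-z_\alpha)>\beta$. Thus $Q_{n,k}\in\Acal_n$ for all $k\in I_n$ when $n$ is large.

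Now suppose that, along a subsequence, kernels $h_n$ satisfy $N:=N_n(h_n)\leq bn\sqrt{\log n}$. Let $g$ be the $L$-clipped kernel for sample size $N$, with $\tau$ as in Lemma \ref{lem:couple}. If $\sigma(g)=0$, take any $k\in I_n$. Otherwise, take $k\in I_n$ minimizing $k|\hat g_k|$. By \eqref{eq:tau},
\begin{align}
    (k\hat g_k)^2\sum_{j\in I_n}\frac{d_j}{j^2}\leq\sum_{j\in I_n}d_j\hat g_j^2\leq(\tau^2+o(1))\sigma(g)^2,\quad\sum_{j\in I_n}\frac{d_j}{j^2}\sim2(1-2\eta)\log n.\label{eq:budget}
\end{align}
Hence $|\Delta_k(g)|\leq x\tau+o(1)$, where $x:=b\xi/(2\sqrt{1-2\eta})$. By \eqref{eq:loc}, the third inequality in \eqref{eq:couple} holds. The first two hold whp with equality: in either sample, the expected number of counted pairs that involve a replaced index is $O(t\delta_n)$.

Lemma \ref{lem:couple} gives $\beta\leq\Phi(x-z_\alpha)+CL^{-1/2}$. As $L$ is arbitrary, $x\geq\zeta$. Letting $\eta\to0$ and $\xi\to2\zeta/\gamma$ yields $b\geq\gamma$.
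\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:other}]
We keep the notation of the previous proof.

For (\textit{i}), suppose that $N:=N_n(\psi_a)\leq bn\sqrt{\log n}$ along a subsequence. The $L$-clipped kernel $g$ cuts the singularities of $\psi_a$ at angular distances of order $1/N$. So $\E_\nu|\psi_a-g|=O(1/N)$ and $\sigma(g)^2\sim2(1+a^2)\log n$. It follows that $k\hat g_k=1+(-1)^ka+o(1)$ uniformly on $I_n$. Then \eqref{eq:tau} gives $\tau^2\geq1-2\eta$ for every $\eta$, so $\tau=1$. Choose $k\in I_n$ with $(-1)^ka=-|a|$. Lemma \ref{lem:couple} applies with $x=b\xi(1-|a|)/(2\sqrt{1+a^2})$, and as before $x\geq\zeta$. Letting $\xi\to2\zeta/\gamma$ proves the claim.

For (\textit{ii}) and (\textit{iii}), we may assume that $\sigma(h)>0$, since a constant kernel never rejects. By the classical theory of degenerate $U$-statistics, the standardized $U_N(h)$ converges under $\Hcal_0$ to a centered chi-squared series, whose distribution function is continuous. By \eqref{eq:loc}, $\pow_N(h,Q_{n,k})\to\alpha<\beta$ whenever $\Delta_k(h)\to0$.

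Since $\sum_{j\in I_n}d_j\hat h_j^2\to0$, the first inequality in \eqref{eq:budget}, applied to $h$, gives $k\in I_n$ with $k\hat h_k=o((\log n)^{-1/2})$. Then $\Delta_k(h)\to0$ for $N=O(n\sqrt{\log n})$, which proves (\textit{ii}). If $\sum_kd_k|\hat h_k|<\infty$, there is $k\in[n^{1-\eta}/2,n^{1-\eta}]$ with $\hat h_k=o(k^{-2})$. Then $\Delta_k(h)=o(N/(nk))\to0$ for $N\leq n^{2-\eta}$, which proves (\textit{iii}).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ajne(1968)]{Ajne1968}
Ajne, B. (1968). A simple test for uniformity of a circular distribution. \emph{Biometrika}, 55:343--354.

\bibitem[Bakshaev(2010)]{Bakshaev2010}
Bakshaev, A. (2010). $N$-distance tests of uniformity on the hypersphere. \emph{Nonlinear Anal. Model. Control}, 15:15--28.

\bibitem[Balasubramanian et~al.(2021)]{BLY2021}
Balasubramanian, K., Li, T., and Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.}, 22(1):1--45.

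\bibitem[Beran(1968)]{Beran1968}
Beran, R.~J. (1968). Testing for uniformity on a compact homogeneous space. \emph{J. Appl. Probab.}, 5:177--195.

\bibitem[Fa\"y et~al.(2013)]{Fay2013}
Fa\"y, G., Delabrouille, J., Kerkyacharian, G., and Picard, D. (2013). Testing the isotropy of high energy cosmic rays using spherical needlets. \emph{Ann. Appl. Stat.}, 7:1040--1073.

\bibitem[Fern\'andez-de-Marcos and Garc\'ia-Portugu\'es(2023)]{FG2023}
Fern\'andez-de-Marcos, A. and Garc\'ia-Portugu\'es, E. (2023). On new omnibus tests of uniformity on the hypersphere. \emph{Test}, 32:1508--1529.

\bibitem[Fern\'andez-de-Marcos and Garc\'ia-Portugu\'es(2024)]{FG2024}
Fern\'andez-de-Marcos, A. and Garc\'ia-Portugu\'es, E. (2024). A stereographic test of spherical uniformity. \emph{arXiv:2405.13531}.

\bibitem[Garc\'ia-Portugu\'es et~al.(2021)]{GPV2021}
Garc\'ia-Portugu\'es, E., Paindaveine, D., and Verdebout, T. (2021). On the power of Sobolev tests for isotropy under local rotationally symmetric alternatives. \emph{arXiv:2108.09874}.

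\bibitem[Gastwirth(1966)]{Gastwirth1966}
Gastwirth, J.~L. (1966). On robust procedures. \emph{J. Am. Stat. Assoc.}, 61:929--948.

\bibitem[Gin\'e(1975)]{Gine1975}
Gin\'e, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. \emph{Ann. Stat.}, 3:1243--1266.

\bibitem[Hagrass and Sriperumbudur(2026)]{Hagrass2026}
Hagrass, O. and Sriperumbudur, B.~K. (2026). Regularization vs. convolution in kernel-based hypothesis testing. \emph{arXiv:2611.06778}.

\bibitem[Jammalamadaka and Janson(1986)]{JJ1986}
Jammalamadaka, S.~R. and Janson, S. (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.}, 14:1347--1358.

\bibitem[Janssen(2000)]{Janssen2000}
Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Ann. Stat.}, 28:239--253.

\bibitem[Jupp(2008)]{Jupp2008}
Jupp, P.~E. (2008). Data-driven Sobolev tests of uniformity on compact Riemannian manifolds. \emph{Ann. Stat.}, 36:1246--1260.

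\bibitem[Li and Yuan(2019)]{LiYuan2019}
Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{arXiv:1909.03302}.

\bibitem[Schrab et~al.(2023)]{Schrab2023}
Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023). MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24(194):1--81.

\bibitem[Spokoiny(1996)]{Spokoiny1996}
Spokoiny, V.~G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Stat.}, 24:2477--2498.

\bibitem[Szeg\H{o}(1975)]{Szego1975}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.

\bibitem[VanderKam(1997)]{VanderKam1997}
VanderKam, J.~M. (1997). $L^\infty$ norms and quantum ergodicity on the sphere. \emph{Int. Math. Res. Not.}, 1997(7):329--347.

\bibitem[Wieand(1976)]{Wieand1976}
Wieand, H.~S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. \emph{Ann. Stat.}, 4:1003--1011.

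\end{thebibliography}

\end{document}
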